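# Edgeworth Expansion and Large Deviations for the Bandwidth Chosen by Unbiased Risk Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the bandwidth which globally minimizes an unbiased estimate of the risk of a tapered Fourier series estimate. The design is equally spaced, the regression function is periodic and nonconstant with a square integrable second derivative, and the taper comes from a sufficiently regular nonnegative kernel. For independent errors with a common variance and bounded fourth moments we find the leading correction to Rice's normal approximation; its order is exactly $n^{-1/10}$. For sub-Gaussian errors we find tail probabilities, with vanishing relative error, when the ratio to the optimal bandwidth lies in a fixed neighborhood of 1. For such errors we also prove a large deviation principle at speed $n^{1/5}$ for all values of that ratio. The formulas involve the errors only through their variance.

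*Key words and phrases.* Nonparametric regression, bandwidth selection, Edgeworth expansion, saddlepoint approximation, large deviations.

## 1. Introduction

Bandwidths selected by unbiased risk estimation are asymptotically normal, but the normal law describes them badly. Their distribution is skewed, and now and then they are much too small. Our purpose is to determine by how much the normal law errs, both in the center and in the tails.

Suppose that

$$y_j=f(j/n)+\varepsilon_j,\qquad j=0,\dots,n-1,$$

where $f$ has period 1 and the errors are independent with mean 0 and variance $\sigma^2>0$. Let $w$ be a kernel and $\tilde w(t)=\int w(x)e^{-2\pi itx}dx$. Following Rice (1984), we estimate $f$ by $W(\lambda)Y$, where $W(\lambda)$ multiplies the $k$th finite Fourier coefficient, $-n/2\le k<n/2$, by $\tilde w(k/\lambda)$. Thus $1/\lambda$ is the bandwidth, and $W(\infty)$ is the identity. With $\mathrm{RSS}(\lambda)=\|Y-W(\lambda)Y\|^2$, the risk and its unbiased estimate (Mallows, 1973) are

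$$R_n(\lambda)=\frac1nE\|f-W(\lambda)Y\|^2,\qquad \hat R_n(\lambda)=\frac1n\mathrm{RSS}(\lambda)-\sigma^2+\frac{2\sigma^2}{n}\operatorname{tr}W(\lambda).\tag{1.1}$$

Let $\lambda_n$ and $\lambda_n^*$ minimize $\hat R_n$ and $R_n$ over the whole range $[1,\infty]$. To first order $\lambda_n^*$ equals

$$m=\Big\{\frac{n\,(\int x^2w)^2\int_0^1(f'')^2}{\sigma^2v}\Big\}^{1/5},\qquad v=\int w^2 .\tag{1.2}$$

The main theorem of Rice (1984) concerns a local minimizer of $\hat R_n$ in an interval $[an^{1/5},bn^{1/5}]$. It states that, if the errors have all moments, the relative error of this minimizer is asymptotically normal on the scale $n^{-1/10}$. Härdle, Hall and Marron (1988) obtained normal limits for kernel estimates in a noncircular model, for many criteria and a wide search range. Benhenni, Girard and Louhichi (2021) treated martingale difference errors with more than sixteen moments.

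Less is known beyond the normal limit. The closest work is that of Chiu (1990), who approximated the selected bandwidth by a constant plus a weighted sum of exponential variables, and fitted a chi-squared law to it. Efron (2001) and Kou and Efron (2002) gave a geometric account of the erratic behavior of $C_p$ under normal errors. Paige, Trindade and Fernando (2009) applied saddlepoint methods to quadratic estimating equations in normal variables. Exponential upper bounds were proved by Kneip (1994) for the excess loss of ordered smoothers, and by Wahba and Wang (1995) for the chance that generalized cross-validation has a minimum at interpolation. To our knowledge, no Edgeworth expansion, sharp tail asymptotics or large deviation principle has been proved for $\lambda_n/\lambda_n^*$.

We prove all three, assuming that $f$ is nonconstant with $f''\in L_2$ and that $w$ satisfies condition (W) below.

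1. If the errors have bounded fourth moments, then uniformly in $x$
$$P\{\lambda_n/\lambda_n^*-1\le\tau_nx\}=\Phi(x)-m^{-1/2}\{\tfrac52\tau x^2+\gamma(x^2-1)\}\varphi(x)+o(m^{-1/2}).$$
Here $\Phi$ and $\varphi$ are the standard normal distribution function and density, $\tau_n\sim\tau m^{-1/2}$, and $\tau>0$ and $\gamma$ depend only on $w$ (Theorem 2.1). Rice's limit law is the first term.
2. If the errors are sub-Gaussian, a saddlepoint formula gives the tail probability at $\lambda$, with relative error tending to zero, for $|\lambda/\lambda_n^*-1|\le\delta$ and some fixed $\delta>0$. This reaches probabilities of order $\exp(-cn^{1/5})$ (Theorem 2.2).
3. If the errors are sub-Gaussian, $\lambda_n/m$ satisfies a large deviation principle on $(0,\infty)$ with speed $m$ and a rate function depending only on $w$ (Theorem 3.1).

Several of our tools are borrowed. Reducing a tail probability to the sign of an estimating function follows Daniels (1983), and the tilting argument follows Bahadur and Ranga Rao (1960). The functional $J$ of Section 3 comes from the theory of Gaussian quadratic forms (Bercu, Gamboa and Rouault, 1997; Gamboa, Rouault and Zani, 1999). Nonnormal errors are handled by Lindeberg's replacement method (see Chatterjee, 2006), which we use in a multiplicative form.

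Section 2 contains the first two results and Section 3 the third. Section 4 extends them to an estimated variance, to other criteria and to the unmodified kernel estimate. Section 5 works out the constants for the normal kernel.

## 2. Expansions for the distribution

We first show that, outside a very rare event, the position of $\lambda_n$ relative to $\lambda$ is decided by one quadratic form (Lemma 2.3). We analyze that form for normal errors (Lemma 2.4), remove the normality (Lemma 2.5), and then deduce the theorems.

Two assumptions hold throughout the paper.

**(F)** $f$ is continuous, periodic and nonconstant, and its Fourier coefficients satisfy $\sum k^4|f_k|^2<\infty$.

**(W)** $w$ is a bounded, continuous, symmetric probability density with finite fourth moment, and $\tilde w''(t)$ and $\tilde w'''(t)$ are $O(|t|^{-3})$.

The errors, which need not be identically distributed, satisfy one of the following.

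**(E1)** $\sup E\varepsilon_j^4<\infty$.

**(E2)** $\sup E\exp(c\varepsilon_j^2)<\infty$ for some $c>0$.

Dividing the data by $\sigma$, we take $\sigma=1$. The letters $c$ and $C$ denote positive constants which may change from line to line, and $n$ is assumed large. Note that $n\asymp m^5$.

The vectors $\chi_k(j)=n^{-1/2}\{\cos(2\pi jk/n)+\sin(2\pi jk/n)\}$, $-n/2\le k<n/2$, are orthonormal. If $c_k=c_{-k}$, then $\sum c_k\chi_k\chi_k^T$ is the circulant matrix with multipliers $c_k$. Put

$$\alpha_k=\chi_k^Tf,\qquad z_k=\chi_k^T\varepsilon,\qquad \zeta_k=z_k^2-1 .$$

Write $D=t\,d/dt$ and $\partial=\lambda\,d/d\lambda$, and let

$$Q=(1-\tilde w)^2,\qquad G=1-Q,\qquad H=DQ,\qquad h_j=\int_{-\infty}^\infty H^j .$$

Expanding (1.1) in the basis $\chi_k$ gives

$$n\hat R_n(\lambda)=U(\lambda)+\sum_{k\ne0}\zeta_k,\qquad U=M+\Delta,\qquad M=nR_n=B+V,\tag{2.1}$$

where $B(\lambda)=\sum\alpha_k^2Q(k/\lambda)$, $V(\lambda)=\sum\tilde w(k/\lambda)^2$ and

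$$\Delta(\lambda)=2\sum\alpha_kz_kQ(k/\lambda)-\sum_{k\neq0}\zeta_kG(k/\lambda).$$

Thus $\lambda_n$ minimizes $U$.

Let $\kappa=-\tilde w''(0)/2>0$. By (W) and the Riemann–Lebesgue lemma, $\tilde w'=O(t^{-2})$ and $\tilde w=O(|t|^{-1})$. Also $\tilde w(t)<1$ for $t\ne0$. Hence

$$\begin{gathered}Q\ge c\min(t^4,1),\qquad |D^jQ|\le C\min(t^4,1),\qquad \lim_{t\to0}t^{-4}D^jQ=4^j\kappa^2\quad(0\le j\le3),\\ |D^jG|+|D^j\tilde w|\le C/(1+|t|)\quad(0\le j\le2).\end{gathered}\tag{2.2}$$

If $|F|+|F'|\le C/(1+t^2)$, then uniformly for $\lambda\asymp m$,

$$\sum_{-n/2\le k<n/2}F(k/\lambda)=\lambda\int F+o(1).\tag{2.3}$$

Indeed, by Euler's formula the sum over all integers has error $\int F'(t)(\lambda t-\lfloor\lambda t\rfloor-\frac12)dt$. This tends to zero, uniformly for $F'$ in a compact subset of $L_1$. The omitted terms are $O(\lambda^2/n)$.

Finally, let

$$r(\lambda)=n\lambda^{-4}+\min(\lambda,n),\qquad T(\theta)=v(\theta^{-4}/4+\theta).$$

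We have $r\ge cm$ everywhere, and $T$ has its unique minimum at 1.

**Lemma 2.1.** (i) *On $[1,\infty]$ we have $cr\le M\le Cr$ and $\sum\alpha_k^2\min\{(k/\lambda)^8,1\}\le Cn\lambda^{-4}$.*

(ii) *Uniformly for $\theta=\lambda/m$ in compact subsets of $(0,\infty)$, the last sum is $o(m)$, and*

$$\partial^jB=\tfrac14(-4)^jvm\theta^{-4}+o(m)\quad(0\le j\le3),\qquad \partial^jV=v\lambda+o(1)\quad(0\le j\le2).$$

**Proof.** For even $F$ we have $\sum\alpha_k^2F(k)=n\sum|f_{kn}|^2F(k)$, where $f_{kn}=\sum_sf_{k+sn}$. By the Cauchy–Schwarz inequality,

$$\sum_{-n/2\le k<n/2}k^4|f_{kn}-f_k|^2\le C\sum_{|l|\ge n/2}l^4|f_l|^2 .\tag{2.4}$$

So $k^2f_{kn}\to k^2f_k$ in $\ell_2$. The upper bounds in (i) now follow from (2.2). For the lower bound, keep in $B$ one frequency $k\ne0$ with $f_k\neq0$, and keep in $V$ the frequencies $|k|\le c\lambda$.

Definition (1.2) says that $vm^5=4\kappa^2n\sum k^4|f_k|^2$. The assertions of (ii) which involve the $\alpha_k$ therefore follow from (2.2) by dominated convergence. The assertion about $V$ is (2.3) with $F=(-D)^j(\tilde w^2)$, whose integral is $v$. ∎

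In particular $M(m\theta)/m\to T(\theta)$, $\lambda_n^*/m\to1$, $\partial M(\lambda_n^*)=0$, and $\partial^2M\asymp m$ on $[m/2,2m]$.

Let $|\cdot|_2$ and $|\cdot|_\infty$ denote the usual norms of a vector. We shall use the inequalities

$$\Big\|\sum c_kz_k\Big\|_p\le C\sqrt p\,|c|_2,\qquad \Big\|\sum c_k\zeta_k\Big\|_p\le C(\sqrt p\,|c|_2+p|c|_\infty).\tag{2.5}$$

Under (E1) they hold for $p=2$, by computing variances. Under (E2) they hold for all $p\ge2$. The first is then the usual bound for sub-Gaussian sums. The second follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013), which states that for any matrix $\mathbf A$

$$P\{|\varepsilon^T\mathbf A\varepsilon-\operatorname{tr}\mathbf A|>x\}\le2\exp\{-c\min(x^2/\|\mathbf A\|_{HS}^2,\ x/\|\mathbf A\|)\}.$$

**Lemma 2.2.** *Let $j\in\{0,1,2\}$ and $x,y>0$. The probability that $|\partial^j\Delta(\lambda)|>xr(\lambda)$ for some $\lambda$ with $r(\lambda)\ge y$ is at most $C(\log n)^2/(x^2y)$ under (E1), and at most $C\exp\{-c\min(x,x^2)y\}$ under (E2).*

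**Proof.** Cut $[1,\infty]$ into the blocks $[e^i,e^{i+1}]$, $0\le i<\lceil\log n\rceil$, and one unbounded block. On each block $r$ is within a constant factor of its infimum $\bar r$. Only boundedly many blocks have $\bar r$ in any interval $[y,2y]$. It suffices to prove that on each block

$$\big\|\sup|\partial^j\Delta|\big\|_2\le C\sqrt{\bar r}\log n\ \text{ under (E1)},\qquad \big\|\sup|\partial^j\Delta|\big\|_p\le C(\sqrt{p\bar r}+p)\ \text{ for }p\ge4\text{ under (E2)}.$$

We can then apply Markov's inequality, with $p=c\min(x,x^2)\bar r$ in the second case, and sum over blocks. (When this $p$ is below 4 the claimed bound is trivial.)

On a block with left endpoint $\lambda_0$, any smooth process $X$ satisfies

$$\sup|X|\le|X(\lambda_0)|+\int|\partial X|\,d\lambda/\lambda.\tag{2.6}$$

Together with (2.2), (2.5) and Lemma 2.1(i), this bounds the linear part of $\partial^j\Delta$. It also bounds the quadratic part on the unbounded block, where $|D^{j+1}G(k/\lambda)|\le C(n/\lambda)^4$.

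For the quadratic part on a bounded block we use dyadic chaining. The value at $\lambda_0$ is bounded by (2.5). When $\log\lambda$ changes by $2^{-l}$, the $k$th coefficient changes by at most $C\min(2^{-l},\lambda_0/|k|)$. The sum of the squared changes is at most $C\min(\lambda_02^{-l},n4^{-l})$. So the largest of the $2^l$ increments at level $l$ has $L_p$ norm at most

$$C2^{l/p}\{\sqrt p\,\min(\sqrt{\lambda_0}\,2^{-l/2},\sqrt n\,2^{-l})+p2^{-l}\}.$$

The sum over $l$ is $O(\sqrt{\lambda_0}\log n)$ for $p=2$, and $O(\sqrt{p\lambda_0}+p)$ for $p\ge4$. Since $\lambda_0\le C\bar r$, the proof is complete. ∎

Writing $H_k=H(k/\lambda)$, define

$$Z(\lambda)=-\partial\Delta(\lambda)=\sum H_k(\zeta_k+2\alpha_kz_k).$$

**Lemma 2.3.** (i) *Under (E2), for every $A$ there is an $L$ such that $P\{\lambda_n\notin[m/L,Lm]\}\le e^{-Am}$ for large $n$.*

(ii) *There is an event $\Omega_n$ on which, for all $\lambda\in[m/2,2m]$, the difference $\lambda_n-\lambda$ has the same sign as $Z(\lambda)-\partial M(\lambda)$. Its complement has probability $O(m^{-1}\log^2n)$ under (E1), and at most $e^{-c_0m}$, for some $c_0>0$, under (E2).*

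**Proof.** (i) Outside $[m/L,Lm]$ we have $M\ge cr\ge c'Lm$. By Lemma 2.2, for large $L$, both $|\Delta|\le M/2$ on that set and $U(m)\le c'Lm/4$, except with probability $Ce^{-cLm}$.

(ii) By Lemma 2.1 there is an $x>0$ such that $M(\lambda)-M(m)\ge2x\{r(\lambda)+r(m)\}$ outside $(m/2,2m)$, and $\partial^2M\ge2xr$ on $[m/2,2m]$. Let $\Omega_n$ be the event that $|\Delta|\le xr$ and $|\partial^2\Delta|\le xr$ everywhere. Lemma 2.2 bounds the probability of its complement. On $\Omega_n$, every global minimizer of $U$ lies in $(m/2,2m)$. There $\partial U=\partial M-Z$ is strictly increasing, and it vanishes at $\lambda_n$. ∎

Let $Z^\circ$ denote $Z(\lambda)$ when the errors are normal. Put $\ell(x)=-\log(1-x)-x$, with $\ell(x)=\infty$ for real $x\ge1$. The cumulant generating function of $Z^\circ$ is

$$K_\lambda(u)=\sum\Big\{\frac12\ell(2uH_k)+\frac{2u^2H_k^2\alpha_k^2}{1-2uH_k}\Big\}.$$

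Define

$$u_0=\frac1{4\sup|H|},\qquad\Lambda(u)=\int_0^\infty\ell(2uH(t))\,dt,\qquad\Psi(x)=e^{x^2/2}\{1-\Phi(x)\}.$$

By (2.3) and Lemma 2.1, uniformly for $\lambda\in[m/2,2m]$ and complex $|u|\le3u_0/2$,

$$K_\lambda(u)=\lambda\Lambda(u)+O\Big(\sum\alpha_k^2H_k^2\Big)+o(1)=\lambda\Lambda(u)+o(m).\tag{2.7}$$

By Cauchy's estimates this may be differentiated on smaller discs. We have $\Lambda''(0)=2h_2$, $\Lambda'''(0)=8h_3$, and $K_\lambda''\asymp m$ on $[-u_0,u_0]$.

**Lemma 2.4.** *Let $\lambda\in[m/2,2m]$, $K=K_\lambda$, $u\in[-u_0,u_0]$ and $q=K'(u)$. Under the tilted law $dP_u=e^{uZ^\circ-K(u)}dP$, the distribution function of $(Z^\circ-q)/\sqrt{K''(u)}$ is*

$$F_u(y)=\Phi(y)-\frac{K'''(u)}{6K''(u)^{3/2}}(y^2-1)\varphi(y)+O(m^{-1}).\tag{2.8}$$

*If $u\ge0$, then*

$$P\{Z^\circ>q\}=e^{K(u)-uq}\,\Psi\big(u\sqrt{K''(u)}\big)\{1+O(m^{-1/2})\},\tag{2.9}$$

*and for every real $y$*

$$\Big|\frac{P\{Z^\circ>q+y\}}{P\{Z^\circ>q\}}-1\Big|\le Ce^{u_0|y|}(|y|+m^{-1/2}).\tag{2.10}$$

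*For $u\le0$ the same statements hold for lower tails, with $|u|$ in the argument of $\Psi$. All bounds are uniform.*

**Proof.** Under $P_u$, $Z^\circ$ is a constant plus a sum of independent noncentral $\chi^2_1$ variables with weights $H_k/(1-2uH_k)$. At least $cm$ of these weights exceed $c$. Hence the standardized variable has a characteristic function of modulus at most $(1+ct^2/m)^{-cm}$. Its integral over $|t|>c_1\sqrt m$ is exponentially small for any $c_1>0$.

Since $K^{(4)}=O(m)$ near $u$, for small $c_1$ and $|t|\le c_1\sqrt m$ the characteristic function equals

$$e^{-t^2/2}\Big\{1+\frac{K'''(u)(it)^3}{6K''(u)^{3/2}}\Big\}+O\big(m^{-1}(t^4+t^6)e^{-t^2/4}\big).$$

Fourier inversion gives (2.8).

With $x=u\sqrt{K''(u)}\le C\sqrt m$, we have $P\{Z^\circ>q\}=e^{K(u)-uq}\int_0^\infty e^{-xy}dF_u(y)$. Integrating by parts and using (2.8), the integral is $\Psi(x)+O(m^{-1/2}/(1+x))+O(m^{-1})$. As $\Psi(x)\asymp1/(1+x)\ge cm^{-1/2}$, this proves (2.9).

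Finally, the difference of the two probabilities in (2.10) is at most $e^{K(u)-uq+u_0|y|}P_u\{|Z^\circ-q|\le|y|\}$. By (2.8) the last factor is $O(|y|m^{-1/2}+m^{-1})$. Divide by (2.9). ∎

The next lemma transfers these results to other error laws. Its second part controls ratios of expectations, as small probabilities require.

**Lemma 2.5.** *Let $X$ be a vector of fixed dimension whose components have the form $\sum c_k\zeta_k+\beta^T\varepsilon$, where*

$$c_k=c_{-k},\qquad|c_k|\le\frac{C}{1+|k|/m},\qquad|\beta|_\infty\le Cm^{-3/2},\qquad|\beta|_2^2=o(m).$$

*Let $X^\circ$ be the same vector for normal errors.*

(i) *Under (E1), $Eg(X)-Eg(X^\circ)=o(m^{-1/2})$, uniformly over functions $g$ whose derivatives of orders $0$ to $3$ have a common bound.*

(ii) *Assume (E2). Let $m^{-1/8}\le\eta\le1$ and $0<g\le1$, and suppose that the partial derivatives of $g$ of order $j\le3$ are bounded by $C\eta^{-j}g$. Then for every $A$*

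$$Eg(X)\le(1+C_A\eta^{-3}m^{-1/2})Eg(X^\circ)+C_Ae^{-Am},$$

*and the same is true with $X$ and $X^\circ$ interchanged.*

**Proof.** Consider the circulant matrix $(a_{ij})$ of one component. Its diagonal entries equal $n^{-1}\sum c_k=O(mn^{-1}\log n)$. Each row has sum of squares $n^{-1}\sum c_k^2=O(m^{-4})$. Let $N(x)$ be the vector with components $\sum_{i\ne j}a_{ij}x_ix_j+\beta^Tx$. Then

$$|X-N(\varepsilon)|\le Cmn^{-1}\log n\,\Big|\sum(\varepsilon_j^2-1)\Big|.$$

Under (E1) the right side has expectation $O(m^{-3/2}\log n)$. Under (E2) it is at most $C_Am^{-1}\log n$, except with probability $2e^{-Am}$. In case (ii) we have

$$g(x+y)\le g(x)e^{C|y|/\eta}.\tag{2.11}$$

So in both cases $X$ may be replaced by $N(\varepsilon)$, and $X^\circ$ likewise.

Write $N(x)=N_j+x_jL_j$, where $N_j$ and $L_j$ do not involve $x_j$. Let $\xi$ have independent coordinates, with $\xi_j$ distributed as $\varepsilon_j$ with probability $s$ and standard normal otherwise. Put $\mu(s)=Eg(N(\xi))$. Then

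$$\mu'(s)=\sum_jE\{g(N_j+\varepsilon_j'L_j)-g(N_j+\varepsilon_j^\circ L_j)\}.\tag{2.12}$$

Here $N_j$ and $L_j$ are evaluated at $\xi$, while $\varepsilon_j'$ is a copy of $\varepsilon_j$ and $\varepsilon_j^\circ$ is standard normal, both independent of $\xi$. In a Taylor expansion about $N_j$, the terms of order at most two cancel.

In case (i) it follows that

$$|\mu'(s)|\le C\sum E|L_j|^3\le C(nm^{-6}+|\beta|_\infty|\beta|_2^2)=o(m^{-1/2}).$$

In case (ii), condition on $(\xi_i)_{i\ne j}$. If $|L_j|>\eta$, bound the $j$th term of (2.12) by 1. If $|L_j|\le\eta$, then by (2.11) and (E2) it is at most $C\eta^{-3}|L_j|^3g(N_j)$. In the latter case (2.11) also gives $g(N_j)\le CE\{g(N(\xi))\mid\xi_i,\ i\ne j\}$. Therefore

$$|\mu'(s)|\le CE\Big[g(N(\xi))\sum_j\min(\eta^{-3}|L_j|^3,1)\Big]+\sum_jP\{|L_j|>\eta\}.$$

Each component of $L_j$ is $\beta_j$ plus a sub-Gaussian sum of variance $O(m^{-4})$. Also $(a_{ij})$, with its diagonal removed, has bounded operator norm and squared Hilbert–Schmidt norm $O(m)$. By the sub-Gaussian and Hanson–Wright inequalities, except with probability $Cne^{-2Am}$,

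$$\max|L_j|\le C_Am^{-3/2}\qquad\text{and}\qquad\sum|L_j|^2\le C_Am.$$

On this event $\sum|L_j|^3\le C_Am^{-1/2}$. Hence $|\mu'(s)|\le C_A\eta^{-3}m^{-1/2}\mu(s)+Cn^2e^{-2Am}$. Gronwall's inequality, applied in either direction, finishes the proof. ∎

The lemma applies to $Z(\lambda)$, uniformly for $\lambda\in[m/2,2m]$. Indeed $\beta=2\sum\alpha_kH_k\chi_k$ has $|\beta|_2^2=o(m)$ by Lemma 2.1, and

$$|\beta|_\infty\le Cn^{-1/2}\Big(\sum k^4\alpha_k^2\Big)^{1/2}\Big(\sum_{k\ne0}k^{-4}H_k^2\Big)^{1/2}\le Cm^{-3/2}.$$

We can now prove the expansion. Let

$$\tau_n=\frac{\sqrt{K''_{\lambda_n^*}(0)}}{\partial^2M(\lambda_n^*)},\qquad\tau=\frac{\sqrt{2h_2}}{5v},\qquad\gamma=\frac{\sqrt2\,h_3}{3h_2^{3/2}} .$$

Lemma 2.1 and (2.7) show that $\tau_n\sim\tau m^{-1/2}$.

**Theorem 2.1.** *Assume (F), (W) and (E1). Then, uniformly in $x$,*

$$P\{\lambda_n/\lambda_n^*-1\le\tau_nx\}=\Phi(x)-m^{-1/2}\{\tfrac52\tau x^2+\gamma(x^2-1)\}\varphi(x)+o(m^{-1/2}).$$

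*In particular, the uniform distance between the left side and $\Phi$ is of exact order $n^{-1/10}$.*

**Proof.** By monotonicity it is enough to treat $|x|\le\log m$. Let $\lambda=\lambda_n^*(1+\tau_nx)$. By Lemma 2.3, the probability equals $P\{Z(\lambda)\le\partial M(\lambda)\}+o(m^{-1/2})$.

Apply Lemma 2.5(i) to smooth functions which fall from 1 to 0 over an interval of fixed length $\eta$. By (2.8), such an interval has probability at most $C\eta m^{-1/2}+O(m^{-1})$ for $Z^\circ$. Since $\eta$ is arbitrary, $Z$ may be replaced by $Z^\circ$ at a cost of $o(m^{-1/2})$. By (2.7) and (2.8) with $u=0$, the probability is thus

$$\Phi(y)-\gamma m^{-1/2}(y^2-1)\varphi(y)+o(m^{-1/2}),\qquad y=\partial M(\lambda)/\sqrt{K_\lambda''(0)}.\tag{2.13}$$

It remains to expand $y$. Put $s=\log(\lambda/\lambda_n^*)$. By Lemma 2.1, $\partial^2M=\partial^2B+v\lambda+o(1)$. Near $\lambda_n^*$ the function $\partial^2B+v\lambda$ equals $(5v+o(1))m$, and its $\partial$-derivative equals $-(15v+o(1))m$. Integrating from $\lambda_n^*$,

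$$\partial M(\lambda)=s\,\partial^2M(\lambda_n^*)\{1-(\tfrac32+o(1))s+o(m^{-1})\}.$$

Next, $K''_\lambda(0)=\sum H_k^2(2+4\alpha_k^2)$. Since $-\int D(H^2)=h_2$, (2.3) and Lemma 2.1 show that this quantity and its $\partial$-derivative both equal $(2h_2+o(1))m$. So $K_\lambda''(0)=K''_{\lambda_n^*}(0)\{1+(1+o(1))s\}$.

As $s=\tau_nx-(\frac12+o(1))\tau_n^2x^2$, we obtain

$$y=x-(\tfrac52+o(1))\tau_nx^2+o(|x|/m).$$

Substitute this in (2.13). For the last assertion, note that the correction does not vanish at $x=1$. ∎

An additive error of this size says nothing about small probabilities. The next theorem controls the relative error.

**Theorem 2.2.** *Assume (F), (W) and (E2). There is a $\delta>0$ such that, for large $n$ and $|\lambda/\lambda_n^*-1|\le\delta$, the equation $K_\lambda'(u)=\partial M(\lambda)$ has a unique root $u\in[-u_0,u_0]$. Uniformly for $\lambda_n^*\le\lambda\le(1+\delta)\lambda_n^*$,*

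$$P\{\lambda_n>\lambda\}=e^{K_\lambda(u)-uK_\lambda'(u)}\,\Psi\big(|u|\sqrt{K_\lambda''(u)}\big)\{1+O(n^{-1/40}\log n)\}.$$

*The same formula gives $P\{\lambda_n<\lambda\}$ for $(1-\delta)\lambda_n^*\le\lambda\le\lambda_n^*$.*

**Proof.** We treat the upper tail; the lower tail is handled in the same way with $-Z$. Let $q=\partial M(\lambda)$, so that $0\le q\le C\delta m$. Since $K_\lambda'(0)=0$ and $K_\lambda''\asymp m$, for small $\delta$ the root exists and $0\le u\le C\delta$. By (2.9),

$$\bar p=P\{Z^\circ>q\}\ge cm^{-1/2}e^{-C\delta^2m}.$$

Choose $\delta$ so that $C\delta^2<c_0/2$. Then $P(\Omega_n^c)/\bar p$ is exponentially small. By Lemma 2.3 and (2.9), it suffices to compare $P\{Z>q\}$ with $\bar p$.

Let $\eta=m^{-1/8}$, $s=\eta\log m$ and $g(y)=\{1+e^{-(y-q)/\eta}\}^{-1}$. For all $y$,

$$g(y-s)-2g(y)/m\le1\{y>q\}\le(1+1/m)\,g(y+s).\tag{2.14}$$

Let $\xi$ be an independent standard logistic variable. For $|s'|\le s$, (2.10) gives

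$$Eg(Z^\circ+s')=P\{Z^\circ>q-s'-\eta\xi\}=\bar p\{1+O(\eta\log m)\}.$$

Every translate of $g$ satisfies the conditions of Lemma 2.5(ii). Taking $A=c_0$ there, we find that $Eg(Z+s')$ also equals $\bar p\{1+O(\eta\log m)\}$. Now take expectations in (2.14). ∎

With half a derivative more, the formula involves $f$ only through $m$. Define

$$I_0(\theta)=\theta\,\sup_u\{uv(1-\theta^{-5})-\Lambda(u)\},\tag{2.15}$$

the supremum being over all $u$ with $\sup_t2uH(t)<1$. If $\Lambda'(u)=v(1-\theta^{-5})$ has a root $u_\theta$ in this set, the supremum is attained there. This happens for $\theta$ near 1.

**Corollary 2.1.** *Assume (F), (W), (E2) and $\sum|k|^5|f_k|^2<\infty$. For some $\delta>0$, uniformly for $1\le\theta\le1+\delta$,*

$$P\{\lambda_n>\theta m\}\sim e^{-mI_0(\theta)}\,\Psi\big(|u_\theta|\sqrt{m\theta\Lambda''(u_\theta)}\big).$$

*The same formula gives $P\{\lambda_n<\theta m\}$ for $1-\delta\le\theta\le1$.*

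**Proof.** As in (2.4), $|k|^{5/2}f_{kn}\to|k|^{5/2}f_k$ in $\ell_2$. Also (2.4) gives $\sum k^4|f_{kn}|^2=\sum k^4|f_k|^2+O(n^{-1/2})$. Both $H^2$ and $|H-4\kappa^2t^4|$ are at most $C|t|^5\min(|t|,1/|t|)$. Since $n\lambda^{-5}$ is bounded, dominated convergence gives, for $\lambda=\theta m$,

$$\sum\alpha_k^2H_k^2=o(1),\qquad\partial M(\lambda)=\lambda v(1-\theta^{-5})+o(1).$$

By (2.7), $K_\lambda=\lambda\Lambda+o(1)$, together with its derivatives. So the root in Theorem 2.2 is $u_\theta+o(1/m)$. The exponent and the argument of $\Psi$ then differ from those displayed by $o(1)$, and $\Psi'/\Psi$ is bounded on $[0,\infty)$. If $\theta m$ lies between $m$ and $\lambda_n^*$, both tails and the formula tend to $\frac12$. ∎

We close the section with a comment on (W). If $w$ has compact support, $\tilde w'''$ is the convolution of $\tilde w''$ with a rapidly decreasing function, so only the condition on $\tilde w''$ is needed. That condition follows from condition (2) of Rice's Lemma 2.3. Thus (W) covers his kernels. It also covers the quartic kernel of his simulation and the normal and double exponential kernels, but not the Epanechnikov kernel.

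## 3. Large deviations

Far from $\lambda_n^*$ the sign of one derivative need not locate the global minimum, and all values of $\lambda$ must be compared. In this section we assume (E2).

Fix $\theta>0$. For a finitely supported nonnegative measure $\nu$ on $(0,\infty)$, let

$$q_\nu(t)=2\int\{G(t/\theta)-G(t/s)\}\,\nu(ds),\qquad I_\nu(\theta)=\int\{T(\theta)-T(s)\}\,\nu(ds)-\int_0^\infty\ell(q_\nu(t))\,dt .$$

The rate function will be

$$I(\theta)=\sup_\nu I_\nu(\theta).\tag{3.1}$$

To interpret (3.1), suppose that the noise periodogram near frequency $mt$ has average level $\rho(t)>0$ instead of 1. The cost of this, and the resulting criterion, are

$$J(\rho)=\int_0^\infty(\rho-1-\log\rho)\,dt,\qquad T_\rho(s)=T(s)-2\int_0^\infty G(t/s)\{\rho(t)-1\}\,dt .$$

Formula (3.1) is dual to the problem of making $\theta$ minimize $T_\rho$ at least cost. Let $\mathcal S$ be the class of positive step functions with finitely many steps which equal 1 for large $t$. Let $\mathcal K$ denote a compact interval in $(0,\infty)$.

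**Lemma 3.1.** (i) *If $J(\rho)<\infty$, then $T_\rho$ is Lipschitz on $\mathcal K$ with constant $C_{\mathcal K}\{1+J(\rho)\}$.*

(ii) *We have*

$$I_\nu(\theta)=\inf_\rho\Big[J(\rho)+\int\{T_\rho(\theta)-T_\rho(s)\}\,\nu(ds)\Big],$$

*whether $\rho$ ranges over $\mathcal S$ or over all functions with $J(\rho)<\infty$. In particular, $I(\theta)\le J(\rho)$ whenever $\theta$ minimizes $T_\rho$.*

(iii) *If $\theta\in\mathcal K$, $I(\theta)<\infty$ and $\delta>0$, there is a $\rho\in\mathcal S$ with $J(\rho)\le I(\theta)+\delta$ and*

$$T_\rho(\theta)<\inf\{T_\rho(s):s\in\mathcal K,\ |s-\theta|\ge\delta\}.$$

**Proof.** For real $q$,

$$\sup_{x>0}\{q(x-1)-(x-1-\log x)\}=\ell(q),\tag{3.2}$$

and the supremum is attained at $x=1/(1-q)$ if $q<1$. Taking $q=\pm1/(2+2t)$ shows that $\int|\rho-1|(1+t)^{-1}dt\le2J(\rho)+C$. With (2.2) this gives (i).

Taking $q=q_\nu(t)$ shows that the infimum in (ii) is at least $I_\nu(\theta)$. For the converse, restrict $x$ to $[1/N,N]$ and $t$ to $(0,N]$. The maximizing $x$ is then continuous in $t$ and can be approximated by step functions. Let $N\to\infty$ and use monotone convergence.

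For (iii) we first find a profile for which $\theta$ is nearly a minimizer. Given $s_1,\dots,s_d\in\mathcal K$, put

$$J_*(y)=\inf\{J(\rho):\rho\in\mathcal S,\ T_\rho(\theta)-T_\rho(s_i)\le y_i\text{ for all }i\}.$$

This function is convex, nonnegative, nonincreasing in each $y_i$, and not identically infinite. By the Fenchel–Moreau theorem and (ii),

$$\liminf_{y\to0}J_*(y)=\sup_{\nu_i\ge0}\inf_y\Big\{J_*(y)+\sum\nu_iy_i\Big\}\le I(\theta).$$

Take the $s_i$ sufficiently dense and use (i). For every $\eta\in(0,1)$ we obtain a $\rho\in\mathcal S$ with

$$J(\rho)\le I(\theta)+\eta,\qquad T_\rho(\theta)\le\min_{\mathcal K}T_\rho+\eta.\tag{3.3}$$

Next we perturb $\rho$ to break ties. Write $\Gamma_\psi(s)=-2\int_0^\infty G(t/s)\psi(t)\,dt$. For $\psi=t^{p-1}$ with $0<p<1$, this is a multiple of $s^p$. The multiple is nonzero for small $p$, because $G(0)=1$. So a combination of two powers gives

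$$\Gamma_\psi(s)=(s/\theta)^p/p-(s/\theta)^{p'}/p',\qquad p>p'>0,$$

which has its unique minimum at $\theta$. The map $\psi\mapsto\Gamma_\psi$ is continuous from $L_1(dt/(1+t))$ to $C(\mathcal K)$. Hence there is a step function $\psi$ of bounded support such that

$$\Gamma_\psi(s)-\Gamma_\psi(\theta)\ge2\qquad\text{for }s\in\mathcal K,\ |s-\theta|\ge\delta .$$

If $J(\rho)\le I(\theta)+1$ and $0<a<1$, the set $\{\rho<a\}$ has measure at most $(I(\theta)+1)/(a-1-\log a)$. Choose $a$ so small that, for all such $\rho$, the function $\psi_1=\psi1\{\rho\ge a\}$ satisfies the last inequality with 1 in place of 2.

Choose $b>0$ with $b\sup|\psi|\le a/2$ and $(2b/a)\int|\psi|\le\delta/2$. Finally take $\rho$ as in (3.3) with $\eta<\min(b,\delta/2,1)$. Then $\rho+b\psi_1\in\mathcal S$ and $J(\rho+b\psi_1)\le J(\rho)+\delta/2$. Since $T_{\rho+b\psi_1}=T_\rho+b\Gamma_{\psi_1}$, the required inequality holds with a gap of at least $b-\eta$. ∎

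Given a partition $0=t_0<\dots<t_d$, let $\hat\rho$ equal 1 beyond $t_d$, and on $(t_{i-1},t_i]$ let

$$\hat\rho=\frac1{2m(t_i-t_{i-1})}\sum_{mt_{i-1}<|k|\le mt_i}z_k^2 .$$

We identify $\hat\rho$ with the vector of its $d$ values, and set $J=\infty$ if any value is not positive.

**Lemma 3.2.** (i) *For a fixed partition, $\hat\rho$ satisfies the large deviation principle in $\mathbb R^d$ with speed $m$ and good rate function $J$.*

(ii) *Given $\mathcal K$, $\eta>0$ and $A$, every partition with sufficiently small mesh and sufficiently large $t_d$ satisfies, for large $n$,*

$$P\Big\{\sup_{s\in\mathcal K}|U(ms)/m-T_{\hat\rho}(s)|>\eta\Big\}\le e^{-Am}.$$

**Proof.** (i) For normal errors the values of $\hat\rho$ are independent scaled chi-squared variables, and the claim is Cramér's theorem. Denote this version by $\hat\rho^\circ$.

Let $F$ be closed, and let $F^\eta$ be its closed $\eta$-neighborhood. Choose a smooth function $\omega$ with bounded derivatives and $0\le\omega\le A$, equal to 0 on $F$ and to $A$ off $F^\eta$. As a function of the $d$ block sums of the $\zeta_k$, $g=\exp\{-m\omega(\hat\rho)\}$ has derivatives bounded by $Cg$. By Lemma 2.5(ii),

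$$P\{\hat\rho\in F\}\le2P\{\hat\rho^\circ\in F^\eta\}+Ce^{-Am},$$

and the same holds with $\hat\rho$ and $\hat\rho^\circ$ interchanged. The first inequality gives the upper bound on letting $\eta\to0$ and $A\to\infty$. The second, applied to small balls, gives the lower bound.

(ii) We know that $M(ms)/m\to T(s)$ uniformly on $\mathcal K$. By (2.5), (2.6) and Lemma 2.1(ii), the supremum over $\mathcal K$ of the linear part of $\Delta$ has $L_p$ norm $o(\sqrt{pm})$.

Apart from a deterministic $O(1)$, what remains of $U(ms)-mT_{\hat\rho}(s)$ is $-\sum_{k\neq0}c_k(s)\zeta_k$. Here $c_k(s)$ is $G(k/ms)$ minus the average of $G(t/s)$ over the cell containing $|k|/m$, and nothing is subtracted beyond $t_d$.

By (2.2), $G$ and $H$ are $O(1/(1+t))$ and their derivatives are $O(1/(1+t)^2)$. So for any $b>0$, a fine and long enough partition makes both $c(s)$ and $c'(s)$ have sup norm at most $b$ and Euclidean norm at most $b\sqrt m$ on $\mathcal K$. By (2.5) and (2.6), the supremum of the remainder has $L_p$ norm at most $C_{\mathcal K}b(\sqrt{pm}+p)$. Apply Markov's inequality with $p=(A+1)m$ and $b$ small. ∎

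**Theorem 3.1.** *Assume (F), (W) and (E2). The function $I$ of (3.1) has compact level sets in $(0,\infty)$. For every Borel set $S\subset(0,\infty)$, with interior $S^\circ$ and closure $\bar S$,*

$$-\inf_{S^\circ}I\le\liminf\frac1m\log P\{\lambda_n/m\in S\}\le\limsup\frac1m\log P\{\lambda_n/m\in S\}\le-\inf_{\bar S}I .$$

**Proof.** Let $\theta_n=\lambda_n/m$. Lemma 2.3(i) gives exponential tightness. It is therefore enough to show that the upper and lower limits of $m^{-1}\log P\{|\theta_n-\theta|<\delta\}$ both tend to $-I(\theta)$ as $\delta\to0$ (Dembo and Zeitouni, 1998, Theorem 4.1.11 and Lemma 1.2.18).

For the upper bound, fix $\nu$, $A$ and $\eta$. Let $\mathcal K$ contain the support of $\nu$ and a neighborhood of $\theta$, and choose a partition as in Lemma 3.2(ii). Outside an event of probability $e^{-Am}$, the inequality $|\theta_n-\theta|<\delta$ implies that $\hat\rho$ lies in the closed set

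$$F=\Big\{\rho:\ \min_{|s-\theta|\le\delta}T_\rho(s)\le\min_{\mathcal K}T_\rho+2\eta\Big\}.$$

If $\rho\in F$ and $J(\rho)\le A$, Lemma 3.1(i) and (ii) give

$$J(\rho)\ge I_\nu(\theta)-\nu(\mathcal K)\{2\eta+C_{\mathcal K}(1+A)\delta\}.$$

Apply Lemma 3.2(i). Let $\delta\to0$, then $\eta\to0$ and $A\to\infty$, and take the supremum over $\nu$.

For the lower bound, suppose that $I(\theta)<\infty$, and fix $\delta>0$ and $A>I(\theta)+\delta$. Choose $\mathcal K\ni\theta$ with $P\{\theta_n\notin\mathcal K\}\le e^{-Am}$. Take $\rho$ from Lemma 3.1(iii), and choose $\eta$ so that the gap there exceeds $4\eta$. Take a partition which contains the jumps of $\rho$ and satisfies Lemma 3.2(ii).

By Lemma 3.2(i), the event $\sup_{\mathcal K}|T_{\hat\rho}-T_\rho|<\eta$ has probability at least $\exp\{-mJ(\rho)-o(m)\}$. Remove from it the two exceptional events, each of probability at most $e^{-Am}$. On what is left, $\theta_n\in\mathcal K$ and $|U(ms)/m-T_\rho(s)|<2\eta$ on $\mathcal K$. This forces $|\theta_n-\theta|<\delta$. Since $J(\rho)\le I(\theta)+\delta<A$, the bound follows. ∎

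The rate function can be evaluated on part of its range.

**Corollary 3.1.** (i) *$I\ge I_0$ everywhere, with equality in a neighborhood of 1.*

(ii) *For $\theta\ge2$ we have $c\theta\le\inf_{s\ge\theta}I(s)\le C\theta$.*

(iii) *Suppose also that $\tilde w(\sqrt x)$ is convex in $x\geq0$, as it is for scale mixtures of normal densities. Then $I=I_0$ on $(0,1]$, and on this interval $I(\theta)$ is finite if and only if*

$$\theta>\theta_0=\{v/(2w(0))\}^{1/5}.$$

**Proof.** (i) Let $u$ be admissible in (2.15), and let $\nu$ put mass $|u|/\eta$ at $\theta\exp(-\eta\operatorname{sgn}u)$. As $\eta\to0$, $q_\nu(t)\to2uH(t/\theta)$, and $I_\nu(\theta)\to\theta\{uv(1-\theta^{-5})-\Lambda(u)\}$ by dominated convergence. Thus $I\ge I_0$.

When $u_\theta$ exists, put

$$\rho(t)=\{1-2u_\theta H(t/\theta)\}^{-1}.\tag{3.4}$$

Then $T_\rho'(\theta)=v(1-\theta^{-5})-\Lambda'(u_\theta)=0$, and $J(\rho)=I_0(\theta)$ by the case of equality in (3.2). By Lemma 3.1(ii), $I(\theta)=I_0(\theta)$ provided that this stationary point is a global minimum.

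For $\theta$ near 1, (2.2) gives $|(s\,d/ds)^2(T_\rho-T)|\le C|u_\theta|(1+s)$ for all $s$. On the other hand $(s\,d/ds)^2T=v(4s^{-4}+s)\ge c(1+s)$. So $T_\rho$ is convex in $\log s$, and the minimum is global.

(ii) The lower bound follows from (i), on taking a small fixed $u>0$ in (2.15).

For the upper bound, choose $c_1\in(0,1)$ and $N>1$ such that $G\le1-c_1$ on $[1,\infty)$ and $G\ge1-c_1/2$ on $[0,2/N]$. Let $\rho=1+b1_{(\theta,2\theta]}$. Then $T_\rho(s)\ge-2b\theta(1-c_1)$ for $s\le\theta$, while

$$T_\rho(N\theta)\le2vN\theta-2b\theta(1-c_1/2).$$

With $b=3vN/c_1$, the function $T_\rho$ therefore attains its minimum at some $s>\theta$. Hence $I(s)\le J(\rho)\le b\theta$.

(iii) Convexity implies that $\tilde w\ge0$, and that $-\tilde w'(t)/t$ and $(1-\tilde w(t))/t^2$ are nonnegative and nonincreasing for $t>0$. The same is then true of $H(t)/t^4$, which is twice their product. Moreover $\int\tilde w=w(0)$, so $\int H=\int G=2w(0)-v$.

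As $u$ decreases from 0 to $-\infty$, $\Lambda'(u)$ decreases from 0 to $v-2w(0)$. So $u_\theta\le0$ exists for $\theta_0<\theta\le1$. For such $\theta$ the function (3.4) is at most 1, and

$$s^5T_\rho'(s)=v(s^5-1)+2\int_0^\infty s^4H(t/s)\{1-\rho(t)\}\,dt$$

is strictly increasing in $s$. Thus $\theta$ is the global minimizer, and $I(\theta)=I_0(\theta)<\infty$.

If $\theta\le\theta_0$ and $u<0$, the expression in braces in (2.15) is at least $\int_0^\infty\log(1-2uH)\,dt$. This tends to infinity as $u\to-\infty$. ∎

## 4. Estimation of $\sigma^2$, other criteria, and the kernel estimate

The criterion (1.1) requires $\sigma^2$. We now show that the preceding results are unaffected by the usual ways of avoiding this. Let

$$\hat\sigma^2=\frac1{2n}\sum(y_{j+1}-y_j)^2,\quad y_n=y_0,\qquad\text{and}\qquad S(\lambda)=\operatorname{tr}W(\lambda).$$

**Theorem 4.1.** *Theorems 2.1, 2.2 and 3.1 and their corollaries remain true, under their respective assumptions and with the same $\lambda_n^*$, $\tau_n$, $K_\lambda$ and $I$, when $\lambda_n$ is replaced by any of the following.*

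(a) *A minimizer over $[1,\infty]$ of (1.1) with $\hat\sigma^2$ in place of $\sigma^2$.*

(b) *A minimizer over $[1,n/\log^3n]$ of $\mathrm{RSS}(\lambda)\,\Xi(S(\lambda)/n)$, where $\Xi$ is twice continuously differentiable near 0, $\Xi(0)=1$ and $\Xi'(0)=2$.*

(c) *A minimizer over $[1,n/\log^3n]$ of (1.1), with $\sigma^2$ or $\hat\sigma^2$, when $W(\lambda)$ is the circular kernel smoother with weights $(\lambda/n)w(\lambda(i-j)/n)$. Here we also assume that $w$ is supported in $[-\frac12,\frac12]$ and that $\tilde w(t)=O(t^{-4})$.*

**Proof.** Call an event *negligible* if its probability is $o(m^{-1/2})$ under (E1), and eventually below $e^{-Am}$ for every $A$ under (E2). Up to a positive factor and an additive term free of $\lambda$, each criterion has the form $U+\Gamma$. We shall check that, outside a negligible event,

$$|\Gamma|\le Cr/\log n\ \text{ on the search range},\qquad|\partial\Gamma|+|\partial^2\Gamma|\le m^{-1/2}\ \text{ on }[m/2,2m].\tag{4.1}$$

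This suffices. The inequalities in the proof of Lemma 2.3 have margins of order $r$, so that lemma persists with the threshold $\partial M$ moved by at most $m^{-1/2}$. By (2.8) and (2.10), such a move is absorbed in the error terms of Theorems 2.1 and 2.2. Lemma 3.2(ii) persists because $\Gamma(ms)/m\to0$ uniformly on compact sets.

By (2.2), $|\partial^jS|\le C\min(\lambda,n)\log n$ for $j\le2$.

(a) Here $\Gamma=2(\hat\sigma^2-1)S$, and $\hat\sigma^2=n^{-1}\sum(1-\cos(2\pi k/n))(\alpha_k+z_k)^2$. By (2.5) and (F), the event $|\hat\sigma^2-1|>m^{-7/4}$ is negligible. This gives (4.1).

(b) Put $\Xi_2(x)=\Xi(x)-1-2x$. Then

$$\Gamma=2S\,(\mathrm{RSS}/n-1)+\mathrm{RSS}\;\Xi_2(S/n),\qquad\mathrm{RSS}=n+U-2S+\sum_{k\ne0}\zeta_k .$$

By Lemma 2.2 and (2.5), outside a negligible event we have $|\partial^j\Delta|\le r\log n$ for $j\le2$, and $|\sum_{k\neq0}\zeta_k|\le nm^{-7/4}$. Then $|\mathrm{RSS}/n-1|\le C(rn^{-1}\log n+m^{-7/4})$. Since $\lambda\le\min(r,n/\log^3n)$ and $\Xi_2(x)=O(x^2)$, the first half of (4.1) follows. On $[m/2,2m]$ the first two $\partial$-derivatives of RSS and $S$ are $O(m\log n)$. So those of $\Gamma$ are $O(m^{-3/4}\log n)$.

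(c) The multipliers of the kernel smoother are $\tilde w(k/\lambda)+d_k$, where $d_k=\sum_{s\ne0}\tilde w((k+sn)/\lambda)$. Because $w$ has compact support, $\tilde w'$ and $\tilde w''$ are also $O(t^{-4})$. Hence $|\partial^jd_k|\le C(\lambda/n)^{4-j}$ for $j\le2$. With known variance,

$$\Gamma=\sum(\alpha_k+z_k)^2\{d_k^2-2d_k(1-\tilde w(k/\lambda))\}+2\sum d_k .$$

Outside a negligible event $\|Y\|^2\le Cn$, and then $|\partial^j\Gamma|\le Cn(\lambda/n)^{4-j}$. This implies (4.1). Using $\hat\sigma^2$ adds $2(\hat\sigma^2-1)\lambda w(0)$, which is handled as in (a). ∎

Part (b) includes generalized cross-validation, Akaike's two criteria, Shibata's criterion and Rice's $T$. On the stated range they share the same Edgeworth term and the same rate function. Some restriction of the range is needed in (b), since Shibata's criterion, for example, vanishes at $\lambda=\infty$.

## 5. An example

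Take the normal kernel, scaled so that $\tilde w(t)=e^{-t^2}$. Then $w(0)=\sqrt\pi$, $v=\sqrt{\pi/2}$ and $H(t)=4t^2(e^{-t^2}-e^{-2t^2})$. Therefore

$$h_2=12\sqrt\pi\,(2^{-5/2}-2\cdot3^{-5/2}+4^{-5/2})\approx1.696,$$

$$h_3=120\sqrt\pi\,(3^{-7/2}-3\cdot4^{-7/2}+3\cdot5^{-7/2}-6^{-7/2})\approx1.444,$$

so that $\tau\approx0.294$ and $\gamma\approx0.308$.

Let $N=\sqrt\pi\,m$, which is asymptotically the number of degrees of freedom of the optimal smoother. The approximation of Theorem 2.1 becomes

$$\Phi(x)-(1.39x^2-0.41)\,\varphi(x)/\sqrt N .$$

Even for $N=100$, it assigns probabilities of about .085 and .015 to the two nominal 5% tails. The larger one is on the side of undersmoothing.

For sub-Gaussian errors the asymmetry is more pronounced far out. Corollary 3.1(iii) applies, with $\theta_0=2^{-3/10}$. So the probability that the selected bandwidth exceeds $2^{3/10}\approx1.231$ times the optimal one is eventually smaller than $e^{-Am}$ for every $A$. Outside this event oversmoothing raises the risk by a limiting factor of at most $T(\theta_0)/T(1)\approx1.11$. Undersmoothing has no such barrier: by Corollary 3.1(ii), for each fixed $\theta\ge2$ the probability that $\lambda_n>\theta m$ eventually lies between $e^{-C\theta m}$ and $e^{-c\theta m}$. This agrees with Rice's observation, made for a different kernel, that undersmoothing is the greater danger.

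We have not found a closed form for $I(\theta)$ at large $\theta$, and Theorem 2.2 is proved only on a neighborhood of the optimum. Noncircular models and unequally spaced designs are not covered.

## References

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31** 1015–1027.

Benhenni, K., Girard, D. A. and Louhichi, S. (2021). On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. arXiv:2003.10164.

Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* **71** 75–90.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

Chiu, S.-T. (1990). On the asymptotic distributions of bandwidth estimates. *Ann. Statist.* **18** 1696–1711.

Daniels, H. E. (1983). Saddlepoint approximations for estimating equations. *Biometrika* **70** 89–96.

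Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Efron, B. (2001). Selection criteria for scatterplot smoothers. *Ann. Statist.* **29** 470–504.

Gamboa, F., Rouault, A. and Zani, M. (1999). A functional large deviations principle for quadratic forms of Gaussian stationary processes. *Statist. Probab. Lett.* **43** 299–308.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83** 86–95.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

Kou, S. C. and Efron, B. (2002). Smoothers and the $C_p$, generalized maximum likelihood, and extended exponential criteria: a geometric approach. *J. Amer. Statist. Assoc.* **97** 766–782.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15** 661–675.

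Paige, R. L., Trindade, A. A. and Fernando, P. H. (2009). Saddlepoint-based bootstrap inference for quadratic estimating equations. *Scand. J. Statist.* **36** 98–111.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12** 1215–1230.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Wahba, G. and Wang, Y. (1995). Behavior near zero of the distribution of GCV smoothing parameter estimates. *Statist. Probab. Lett.* **25** 105–111.
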